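# Analysis on the Finite-Depth Dynamics of Deep Neural Networks: Extensive Entropy with Negative Lyapunov Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li modeled a deep neural network (DNN) as a random dynamical system. He proposed to estimate its number of distinguishable trajectories by its topological entropy, and that entropy by its Lyapunov exponents. We prove that this estimate can fail up to a depth exponential in the width $d$. The example is a tanh network with i.i.d. Gaussian weights and biases, on an open set of means and variances. It is ergodic, its mean field equations have one globally attracting fixed point, and its Lyapunov exponents are as negative as desired. Nevertheless it has $e^{\Theta(dD)}$ distinguishable trajectories at every depth $D\le e^{cd}$. This growth stops by depth $e^{Cd}$, so both the rate and the duration are sharp up to constants in the exponents. The construction rests on a general theorem: the entropy of a chaotic mean field state survives small changes of the parameters, even changes that destroy the state.

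## I. Introduction

Much of the theory of deep neural networks concerns the complexity gained with depth. It has been measured by linear regions [2], by the deformation of curves [3] and by topological entropy [1], [4]. For random networks, mean field theory divides the parameters into an ordered phase, where nearby inputs merge, and a chaotic phase, where they separate [3], [5].

Li [1] treats the layers as the steps of a random dynamical system and bounds the classification capability by the number of distinguishable trajectories through $D$ layers. Two reductions are then suggested, in the remarks after Theorems 5 and 1 of [1]. For large $D$, the growth rate of this number is replaced by the topological entropy. For ergodic dynamics, that entropy is computed as the sum of the positive Lyapunov exponents. Together they predict that a network with negative exponents gains no trajectories from depth.

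In this paper we show how far these reductions can be made quantitative. For an ergodic Gaussian tanh network with negative exponents, the logarithm $H$ of the number of trajectories satisfies
$$c\,d\min\{D,e^{cd}\}\le H\le C\,d\min\{D,e^{Cd}\}.$$
Thus "large $D$" must in general mean exponentially large in the width. The inputs responsible occupy a fraction at most $e^{-cdD}$ of the input cube, so Lyapunov exponents measured at sampled inputs do not reveal them.

The closest earlier work compares chaos with the number of equilibria of recurrent networks [6]–[9]. Stubenrauch et al. [7] find a nonchaotic regime in which the expected number of equilibria is exponential. Pazó [8] finds by mean field analysis that equilibria appear slightly before a discontinuous transition to chaos. These are averaged or heuristic computations, and they do not count the trajectories of a typical network. Clark [10] computes an entropy rate from the positive Lyapunov exponents. Dick, Feischl and Zehetgruber [11] bound derivatives uniformly over the inputs of Xavier-initialized tanh networks whose width far exceeds the input dimension. Exponentially long transients are also known from coupled map lattices [12], [13]. There the typical orbit has a long transient, whereas here it settles in a bounded number of layers. We know of no earlier proof of extensive entropy in the ordered phase of a Gaussian network.

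Two ideas come from the theory of stochastic flows. One is to control a transported measure by negative moments of the distance between two orbits [14], [15]. The other is to obtain an atypical drift by repeatedly selecting exceptional points [16]. We develop versions in which the order of the moment and the logarithmic cost of the selection are both proportional to the dimension.

Section II describes the model. Section III states the results on entropy and chaos, and Section IV applies them to classification. Section V concludes. The proofs are in the appendices.

## II. System Model

### A. Structure of DNN

As in [1], the input lies in $[-1,1]^d$ and every layer has width $d$:
$$x_t=T_t(x_{t-1})=\phi(W_tx_{t-1}+b_t),\qquad F_D=T_D\circ\cdots\circ T_1 .$$
The activation $\phi:\mathbb R\to[-1,1]$ acts on each coordinate. We call it *admissible* if it is $C^2$, its first two derivatives are bounded, and $\phi'(y)\ge ce^{-C|y|}$ for some $c,C>0$. Both tanh and the logistic function are admissible.

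### B. Random Dynamical System Modeling

All weights and biases are independent, with
$$(W_t)_{ij}\sim\mathcal N(\mu/d,\ g^2/d),\qquad (b_t)_i\sim\mathcal N(\theta,\beta^2).$$
The parameter $\pi=(g,\mu,\theta,\beta)$, with $g>0$ and $\beta\ge0$, does not depend on $d$.

The *order parameter* of a state is $p(x)=(m,q)=\frac1d\sum_i(x_i,x_i^2)$. Put $a(p)=\mu m+\theta$ and $V(p)=g^2q+\beta^2$. One layer can be written as
$$Wx+b=a(p(x))\mathbf 1+GX(x),\qquad X(x)=(gx/\sqrt d,\ \beta)\in\mathbb R^{d+1},\tag{1}$$
where $G$ is a $d\times(d+1)$ standard Gaussian matrix and $|X(x)|^2=V(p(x))$. If $\beta>0$, the laws in (1) have a common minorant, so the Markov chain $x_t$ is uniformly ergodic.

With $Z\sim\mathcal N(0,1)$ and $f=(\phi,\phi^2)$, the mean field map and the mean field expansion factor are
$$M(p)=\mathbb Ef\big(a(p)+\sqrt{V(p)}Z\big),\qquad \chi(p)=g^2\,\mathbb E\phi'\big(a(p)+\sqrt{V(p)}Z\big)^2 .$$
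A fixed point of $M$ is *ordered* if $\chi<1$ and *chaotic* if $\chi>1$.

Logarithms are natural and $|\cdot|$ is the Euclidean norm. Positive constants $c,C$ may change from line to line. They never depend on $d$, $D$ or a chosen input. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cd}$ for all large $d$.

## III. Topological Entropy and Chaos

### A. Entropy at Finite Depth

**Definition 1.** For $K\subset[-1,1]^d$, let $r(D,\epsilon;K)$ be the least size of a set of inputs that contains, for each $x\in K$, some $y$ with
$$\max_{0\le t\le D}|F_t(x)-F_t(y)|\le\epsilon\sqrt d .$$
Put $H(D,\epsilon)=\log r(D,\epsilon;[-1,1]^d)$. The topological entropy is $\lim_{\epsilon\to0}\limsup_{D\to\infty}H(D,\epsilon)/D$.

This is the spanning orbit definition used in [1], with the resolution measured per neuron. The largest Lyapunov exponent at $x$ is $\limsup_D\frac1D\log\|J_D(x)\|$, where $J_D$ is the Jacobian of $F_D$.

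### B. Entropy in an Ordered Network

The following theorem is our main result. It is proved in Appendix C.

**Theorem 1.** *Let $\phi=\tanh$ and $\Lambda>0$. There is a nonempty open set of parameters with $\beta>0$, each of which admits constants $c,C,\epsilon,r_0>0$ with the following properties.*

*(a) The map $M$ has a unique fixed point $p_\*$. It attracts every orbit, and $\chi(p_\*)\le e^{-2\Lambda}$. For each fixed input $x$, w.o.p.,*
$$\|J_D(y)\|\le Ce^{-\Lambda D}\quad\text{for all }D\ge0\text{ and all }|y-x|\le r_0\sqrt d .$$

*(b) W.o.p., for all $D\ge1$,*
$$c\,d\min\{D,e^{cd}\}\le H(D,\epsilon)\le C\,d\min\{D,e^{Cd}\}.$$

*(c) W.o.p., the topological entropy is zero and the largest Lyapunov exponent of every input is at most $-\Lambda$.*

**Remark 1.** By (c), the topological entropy does equal the sum of the positive exponents here, since both vanish. By (b), $H(D,\epsilon)/D$ is nevertheless of order $d$ for exponentially many layers. This is the largest order possible for layers with bounded Lipschitz constants. By (a), the discrepancy is not due to slow convergence of the exponent at a given input: a whole ball around that input contracts after a bounded number of layers.

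### C. Persistence of Chaotic States

The lower bound in Theorem 1 comes from a general statement, proved in Appendix B.

**Theorem 2.** *Let $\phi$ be admissible. Suppose that at the parameter $\pi_0$ the map $M$ has a fixed point $p_0$ with $V(p_0)>0$ and $\chi(p_0)>1$. Suppose also that the derivative $M'(p_0)$ has operator norm at most $1$ for some inner product on $\mathbb R^2$.*

*Then for every neighborhood $U$ of $p_0$ there are $c,\epsilon>0$ and a neighborhood of $\pi_0$ on which the following holds. W.o.p., for all $1\le D\le e^{cd}$,*
$$r\big(D,\epsilon;\{x:\ p(F_t(x))\in U\text{ for }0\le t\le D\}\big)\ge e^{cdD}.$$

**Remark 2.** The hypothesis allows a fold, where a stable and an unstable fixed point collide and disappear. Folds of such mean field equations are classical [17]. Beyond a fold, $M$ has no fixed point near $p_0$, and typical states drift slowly away. A state resists the drift for one layer with probability about $e^{-\delta d}$, where $\delta$ is small near the fold. Meanwhile chaos multiplies the number of separated states by $e^{\kappa d}$, with $\kappa$ fixed. The proof turns this comparison into a statement about almost every realization of the weights.

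The means $\mu$ and $\theta$ serve only to create a fold for tanh. Other sigmoids have a fold with centered weights and no bias, which is the weight distribution in the numerical study of [1].

**Corollary 1.** *Let $\phi$ be odd and admissible, and let $\mu=\theta=\beta=0$. Put $v(V)=\mathbb E\phi(\sqrt VZ)^2$. Suppose that $v(V)/V$ attains its supremum $g_0^{-2}$ at some $V_0>0$. For $g<g_0$, every input satisfies*
$$\mathbb E|F_D(x)|^2\le(g/g_0)^{2D}|x|^2 .$$
*However, if $g$ is close enough to $g_0$, then for some $c,\epsilon>0$, w.o.p., $H(D,\epsilon)\ge cdD$ for all $D\le e^{cd}$.*

*Proof.* The first claim follows from $v(g^2q)\le(g/g_0)^2q$. At $g_0$, the point $p_0=(0,v(V_0))$ is fixed. Since $v'(V_0)=v(V_0)/V_0$, we have $M'(p_0)=\mathrm{diag}(0,1)$. The Gaussian Poincaré inequality is strict for a non-affine function, so $\chi(p_0)>g_0^2v(V_0)/V_0=1$. Now apply Theorem 2. ∎

The hypothesis holds for every smooth odd admissible $\phi$ with $\phi'''(0)>0$, because $v(V)/V$ then increases near $0$ and vanishes at infinity. An example is the family $(\tanh+\eta\tanh^3)/(1+\eta)$ with $\eta>1/3$, studied in [8].

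## IV. Capability of Classification

The trajectories in Theorem 1 affect the output of a linear classifier. Take $w=\mathbf 1/\sqrt d$, and let
$$K_D^\pm=\{x\in[-1,1]^d:\ \pm w^TF_D(x)\ge\sqrt d/2\}.$$
The network separates these two sets with margin $\sqrt d$, which is half the diameter of the cube. The next theorem is proved in Appendix D.

**Theorem 3.** *For the parameters constructed in Theorem 1, w.o.p., the following hold for all $C\le D\le e^{cd}$.*

*(a) $r(D,\epsilon;K_D^-)\ge e^{cdD}$.*

*(b) $K_D^+$ contains all but a fraction $e^{-cdD}$ of the volume of the cube.*

*(c) Every point of $K_D^-$ is within $4e^{-cD}\sqrt d$ of $K_D^+$. In particular, the Lipschitz constant of $w^TF_D$ on the cube is at least $e^{cD}/4$.*

**Remark 3.** The motivation for chaos in [1] is that a classifier must pull close inputs apart. This network pulls exponentially close inputs to a macroscopic margin, although all its Lyapunov exponents are negative. Hence the finite-depth entropy in the layer bound of [1, Theorem 5] cannot be replaced by its limit.

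## V. Conclusions

We have constructed an ordered Gaussian tanh network whose entropy grows at a rate proportional to its width for $e^{\Theta(d)}$ layers. At any depth polynomial in the width, therefore, negative Lyapunov exponents do not imply a small number of trajectories.

The constants are not explicit, and the proof covers only parameters close to a fold. We have not determined how far the phenomenon extends into the ordered phase. The matching upper bound on its duration uses the random biases, so the duration in the setting of Corollary 1 remains open.

## Appendix A: Gaussian Inequalities

Besides Hoeffding's inequality, we use three standard facts [18], [19].

*Concentration.* A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$. Together with $\mathbb E\|G\|\le\sqrt d+\sqrt{d+1}$, this gives $\|G\|\le3\sqrt d$ and $\|W\|\le B:=1+|\mu|+3g$ w.o.p. It also gives
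$$\mathbb E\max\{1,\|W\|\}^d\le C^d.\tag{2}$$

*Sudakov's inequality.* If $N$ centered jointly Gaussian variables have pairwise $L^2$ distances at least $\delta$, their expected maximum is at least $c\delta\sqrt{\log N}$, with $c$ absolute.

*The Chevet–Gordon inequality.* For subsets $K,K'$ of the unit ball and a standard Gaussian matrix $G$,
$$\mathbb E\sup_{u\in K,\,u'\in K'}\langle u',Gu\rangle\le\omega(K)+\omega(K').$$
Here $\omega(K)=\mathbb E\sup_{u\in K}\langle\xi,u\rangle$ is the Gaussian width. Orthogonal projections do not increase it.

## Appendix B: Proof of Theorem 2

We follow a probability measure on states near $p_0$. Lemma 1 shows that a layer spreads such a measure out. Lemma 2 shows that a spread measure keeps enough mass near $p_0$. We then combine the two by induction on the depth.

Write $a_0,V_0,g_0$ for the values at $(p_0,\pi_0)$. We measure the separation of two states by
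$$\rho(x,x')=\mathrm{dist}\big(X(x'),\ \mathbb RX(x)\big)\le g|x-x'|/\sqrt d .\tag{3}$$
By (1), this is the standard deviation of a coordinate of $Wx'+b$, conditional on $Wx+b$.

### A. Separation of Pairs

**Lemma 1.** *There are $\lambda>1$, $\alpha>0$, $0<s_0\le\min\{1,\sqrt{V_0/2}\}$ and a neighborhood of $(a_0,V_0,g_0)$ such that the following holds for $(a,V,g)$ in it, $0<s\le s_0$, large $d$ and $k=\alpha d$.*

*Let $A\in\mathbb R^d$ have i.i.d. $\mathcal N(a,V-s^2)$ entries. Let $L$ be a random line through the origin, and let $\xi$ be standard Gaussian and independent of $(A,L)$. Then*
$$\mathbb E\Big[\Big(\frac g{\sqrt d}\,\mathrm{dist}(\phi(A+s\xi),L)\Big)^{-k}\Big]\le(\lambda s)^{-k}.$$

*Proof.* Put $z=\phi(A+s\xi)/s$ and $Y=\mathrm{dist}(z,L)^2/d$. If the unit vector $e$ spans $L$, then for $t>0$,
$$\exp(-tdY)=\frac{\int_{\mathbb R}\exp(-t|z-ue|^2)\,du}{\int_{\mathbb R}\exp(-tu^2)\,du}.$$
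Given $(A,L)$, the coordinates of $z$ are independent. Choose $j$ with $|e_j|\ge d^{-1/2}$. For $i\ne j$, bound the conditional expectation of the $i$th factor by
$$\psi_i=\sup_{u}\mathbb E[\exp(-t(z_i-u)^2)\mid A_i].$$
The normalized integral of the $j$th factor is $1/|e_j|$. So the conditional expectation of $\exp(-tdY)$ is at most $\sqrt d\sum_j\prod_{i\ne j}\psi_i$. The $\psi_i$ are i.i.d., and hence
$$\mathbb P(Y\le y)\le d^{3/2}e^{tyd}(\mathbb E\psi_1)^{d-1}.\tag{4}$$

Take $n\ge2$ copies $\phi(A_1+s\xi^{(l)})/s$ with independent $\xi^{(l)}$, and let $S$ be their empirical variance, normalized by $n$. Their squared distances to any $u$ sum to at least $nS$. Conditional independence and Jensen's inequality give
$$(\mathbb E\psi_1)^n\le\mathbb Ee^{-ntS}.\tag{5}$$

We first apply this with small $t$. Fix $y_1$ with $1<g_0^2y_1<\chi(p_0)$. As $s\to0$ and $(a,V)\to(a_0,V_0)$, dominated convergence gives
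$$\mathbb ES\to(1-1/n)\chi(p_0)/g_0^2 .$$
Choose $n$, $s_0$ and the neighborhood so that $\mathbb ES\ge y_1+2\delta$ for some $\delta>0$. Since $\phi$ is Lipschitz, $\mathbb ES^2\le C$. For a small fixed $t$, (5) then gives $\mathbb E\psi_1\le e^{-t(y_1+\delta)}$. By (4),
$$\mathbb P(Y\le y_1)\le e^{-cd}.$$

For large $t$, we use the lower bound on $\phi'$:
$$S\ge c\,(\xi^{(1)}-\xi^{(2)})^2\exp\big(-C(|A_1|+|\xi^{(1)}|+|\xi^{(2)}|)\big).$$
By Cauchy–Schwarz, $\mathbb ES^{-1/8}\le C$. So (5) gives $\mathbb E\psi_1\le Ct^{-b}$ with $b=1/(8n)$. Taking $t=1/y$ in (4), we find a constant $y_0<\min\{1,y_1\}$ such that
$$\mathbb P(Y\le y)\le y^{bd/2}\qquad(y\le y_0).$$

If $\alpha\le b/2$, integration of the two tail bounds yields
$$\mathbb EY^{-k/2}\le y_1^{-k/2}+y_0^{-k/2}e^{-cd}+2y_0^{bd/4}.$$
For small $\alpha$ and large $d$, this is at most $3y_1^{-k/2}$. The expectation in the lemma is therefore at most $3(gs\sqrt{y_1})^{-k}$. Take $1<\lambda<g_0\sqrt{y_1}$ and shrink the neighborhood. ∎

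For fixed $x,x'$ with order parameters near $p_0$, and a fresh layer $T$, the lemma implies
$$\mathbb E\,\rho(Tx,Tx')^{-k}\le\big(\lambda\min\{\rho(x,x'),s_0\}\big)^{-k}.\tag{6}$$
Indeed, $GX(x')$ is a multiple of $GX(x)$ plus independent Gaussian noise of standard deviation $\rho(x,x')$ per coordinate. Split off a part $s\xi$ of this noise, with $s=\min\{\rho(x,x'),s_0\}$, and let $L$ be the line through $Tx$. Dropping the last coordinate in (3) gives $\rho(Tx,Tx')\ge g\,\mathrm{dist}(Tx',L)/\sqrt d$, and (6) follows.

### B. Selection of States

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ on $\mathbb R^2$ refer to the inner product in the theorem. For a small radius $R$, put
$$\mathcal A=\{x\in[-1,1]^d:\|p(x)-p_0\|\le R\},\qquad \mathcal E(\nu)=\iint\Big(\frac{s_0}{\rho(x,x')}\Big)^kd\nu(x)\,d\nu(x').$$
Call a probability measure $\nu$ *spread* if $\nu(\mathcal A)=1$ and $\mathcal E(\nu)\le1$.

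**Lemma 2.** *Let $0<\delta<\alpha/4$. There are arbitrarily small $R>0$, each with a neighborhood of $\pi_0$, for which the following holds uniformly over that neighborhood and over spread measures $\nu$. For a fresh layer $T$, w.o.p.,*
$$\nu\{x:Tx\in\mathcal A\}\ge e^{-2\delta d}.$$

*Proof.* We reserve a small part of the randomness for steering. Write $G=\sqrt{1-\tau^2}\,G_0+\tau G_1$, with independent standard Gaussian matrices and a small constant $\tau$. Put $h(x)=a(p(x))\mathbf 1+G_0X(x)$.

W.o.p. both matrices have norm at most $3\sqrt d$. Taylor's formula then gives, uniformly on $\mathcal A$,
$$p(Tx)=\frac1d\sum_if(h_i(x))+\tau\,\Xi(x)+O(\tau^2),\qquad \Xi(x)=\frac1d\sum_if'(h_i(x))\,(G_1X(x))_i,\tag{7}$$
with $\|\Xi(x)\|\le C$.

Write $M(p(x))-p_0=-r_x\ell_x$, where $r_x\ge0$ and $\|\ell_x\|=1$. Thus $\ell_x$ points back towards $p_0$. Let $u_x\in\mathbb R^d$ have entries $\langle\ell_x,f'(h_i(x))\rangle$. These entries are bounded and i.i.d. Since $f'=\phi'\cdot(1,2\phi)$ and $\phi'>0$, their second moment is positive. By compactness it is at least some $2c_1>0$.

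Call $x$ *regular* if
$$|u_x|^2\ge c_1d\qquad\text{and}\qquad\Big\|\frac1d\sum_if(h_i(x))-M(p(x))\Big\|\le\tau^2 .$$
This depends only on $x$ and $G_0$. By Hoeffding's inequality, each $x\in\mathcal A$ is regular w.o.p.

Sample $N=\lceil e^{\delta d}\rceil$ independent points from $\nu$. By Markov's inequality, w.o.p. at least half are regular. Since $\mathcal E(\nu)\le1$, all pairs satisfy $\rho\ge s_0/e$, except with probability at most $N^2e^{-k}\le4e^{-\alpha d/2}$.

Condition on such a sample and on $G_0$. For the regular points, the variables
$$\Gamma_x=\frac{u_x^TG_1X(x)}{|u_x|\,|X(x)|}$$
are standard Gaussian. The correlation of $\Gamma_x$ and $\Gamma_{x'}$ is at most
$$|\cos\angle(X(x),X(x'))|=\sqrt{1-\rho(x,x')^2/|X(x')|^2}\le1-c.$$
Sudakov's inequality and concentration show that $\max_x\Gamma_x\ge c\sqrt{\delta d}$ w.o.p. Hence some regular sample point has $\langle\ell_x,\Xi(x)\rangle\ge2\eta$, where $\eta>0$ does not depend on $\tau$ or $R$.

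For this point and small $\tau$, (7) gives $p(Tx)=M(p(x))+\Delta$, with
$$\langle\ell_x,\Delta\rangle\ge\eta\tau,\qquad\|\Delta\|\le C_1\tau .$$
The constant $C_1\ge\eta$ is also independent of $\tau$ and $R$. Consequently,
$$\|p(Tx)-p_0\|^2\le r_x^2-2r_x\eta\tau+C_1^2\tau^2.\tag{8}$$

Set $R=2C_1^2\tau/\eta$. The map $M$ is smooth in $(p,\pi)$ near $(p_0,\pi_0)$, and $\|M'(p_0)\|\le1$ at $\pi_0$. Choosing first $\tau$ and then $|\pi-\pi_0|$ small, we get
$$r_x\le R+CR^2+C|\pi-\pi_0|\le R+\eta\tau/2 .$$
The right side of (8) is convex in $r_x$. At $r_x=0$ it equals $C_1^2\tau^2\le R^2$. At $r_x=R+\eta\tau/2$ it is at most $R^2-R\eta\tau+C_1^2\tau^2\le R^2$. Therefore $Tx\in\mathcal A$.

We have shown that w.o.p. some sample point is mapped into $\mathcal A$. With $z=\nu\{x:Tx\in\mathcal A\}$, this says $\mathbb E(1-z)^N\le e^{-cd}$. On the event $z<e^{-2\delta d}$ we have $(1-z)^N\ge1/2$. So that event has probability at most $2e^{-cd}$. ∎

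### C. Counting the Trajectories

Put $\kappa=\alpha\log\lambda$, so that $\lambda^k=e^{\kappa d}$. Apply Lemma 2 with $\delta=\min\{\alpha/5,\kappa/20\}$. Take $R$ and the parameter neighborhood so small that (6) holds on $\mathcal A$ and $p(\mathcal A)\subset U$.

Let $\nu_0$ be the law of $\phi(a_0\mathbf 1+\sqrt{V_0}\,\xi)$ conditioned on $\mathcal A$. Since $p_0$ is a fixed point at $\pi_0$, the conditioning event has probability at least $1/2$ for large $d$. Lemma 1 with $s=s_0$ gives $\mathcal E(\nu_0)\le4e^{-\kappa d}$. Thus $\nu_0$ is spread.

Given $\nu_t$, let $\nu_{t+1}$ be its image under $T_{t+1}$, conditioned on $\mathcal A$. Suppose that $\nu_t$ is spread. By (6), the expected energy of the image before conditioning is at most $2e^{-\kappa d}$. So that energy is at most $e^{-\kappa d/2}$ w.o.p. By Lemma 2, the conditioning multiplies it by at most $e^{4\delta d}$ w.o.p. Hence $\nu_{t+1}$ is spread w.o.p., uniformly in the past.

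After decreasing $c$, a union bound shows that w.o.p. all steps up to $e^{cd}$ succeed. The set $\Sigma_D=\{x:F_t(x)\in\mathcal A\text{ for }0\le t\le D\}$ then satisfies
$$\nu_0(\Sigma_D)\ge e^{-2\delta dD}\qquad(D\le e^{cd}).\tag{9}$$

It remains to show that little of this mass follows any one trajectory. Let $P_D$ consist of the pairs in $\Sigma_D^2$ with $\rho(F_tx,F_tx')\le s_0$ for all $t\le D$, and put
$$I_D=\iint_{P_D}\Big(\frac{s_0}{\rho(F_Dx,F_Dx')}\Big)^kd\nu_0\,d\nu_0\ \ge\ (\nu_0\otimes\nu_0)(P_D).$$
We have $I_0\le1$, and (6) gives $\mathbb EI_{D+1}\le e^{-\kappa d}\,\mathbb EI_D$. By Markov's inequality and summation over $D$, w.o.p. $I_D\le e^{-\kappa dD/2}$ for all $D\ge1$.

Choose $\epsilon\le s_0/(2g)$ throughout the parameter neighborhood. By (3), any two points of $\Sigma_D$ that stay within $\epsilon\sqrt d$ of a common trajectory form a pair in $P_D$. The set of such points therefore has $\nu_0$-mass at most $e^{-\kappa dD/4}$. Comparing with (9),
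$$r(D,\epsilon;\Sigma_D)\ge e^{(\kappa/4-2\delta)dD}\ge e^{\kappa dD/8}.\qquad∎$$

## Appendix C: Proof of Theorem 1

We first find a chaotic fold beyond which only a strongly ordered fixed point remains. We then prove contraction near a fixed input, and finally collapse of the whole cube.

### A. Choice of Parameters

**Lemma 3.** *Let $\phi=\tanh$ and $0<\zeta<1$. There is a pair $(p_0,\pi_0)$ satisfying the hypotheses of Theorem 2, with the first coordinate of $p_0$ below $-1/2$. Moreover, every neighborhood of $\pi_0$ contains a nonempty open set of parameters on which:*

- *$\beta>0$ and $0<\mu<g^2$;*
- *the iterates of $M$ converge uniformly on $[-1,1]\times[0,1]$ to one point $p_\*=(m_\*,q_\*)$;*
- *$m_\*>1/2$, $q_\*>1/2$ and $g^2(1-q_\*)<\zeta^2$.*

*Proof.* Set
$$\mu=\bar\mu\beta,\qquad\theta=\bar\theta\beta,\qquad g^2=3\bar\mu\beta .$$
We choose $\bar\mu$ large, and then $\beta$ large. Let $\Phi$ and $\gamma$ be the standard normal distribution function and density, and put $u=\bar\mu m+\bar\theta$.

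The preactivation $h$ is $\mathcal N(\beta u,\beta^2+3\bar\mu\beta q)$. Also $\int\mathrm{sech}^2=2$ and $\int\mathrm{sech}^4=4/3$. So as $\beta\to\infty$, uniformly in $(m,q)$ and bounded $\bar\theta$,
$$M_1\to2\Phi(u)-1,\quad \partial_mM_1=\bar\mu\,\partial_{\bar\theta}M_1\to2\bar\mu\gamma(u),\quad g^2(1-M_2)\to6\bar\mu\gamma(u),\quad\chi\to4\bar\mu\gamma(u).\tag{10}$$
The remaining first derivatives of $M$ in $m,q,\bar\theta$ are $O(1/\beta)$. This follows from the integration by parts formulas
$$\partial_qM=\frac{g^2}{2V}\mathbb E[(Z^2-1)f(h)],\qquad \partial_mM_2=\bar\mu\,\partial_{\bar\theta}M_2=-\frac{\mu}{\sqrt V}\mathbb E[Z\,\mathrm{sech}^2h].$$

*The limiting fold.* Define $u_0<0$ by $2\bar\mu\gamma(u_0)=1$. Put $m_0=2\Phi(u_0)-1$ and $\bar\theta_0=u_0-\bar\mu m_0$. The function
$$u\mapsto\bar\mu(2\Phi(u)-1)+\bar\theta_0-u$$
vanishes at $u_0$. It increases on $[u_0,-u_0]$ and decreases elsewhere. Its value $\bar\theta_0$ at $0$ is therefore positive, and its only other zero is a simple zero $u_1>-u_0$. Put $m_1=2\Phi(u_1)-1$.

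For large $\bar\mu$ we have $m_0<-1/2$, $m_1>1/2$ and $u_1=\bar\mu m_1+\bar\theta_0>\bar\mu/2$. Fix $\bar\mu$ so large that also $6\bar\mu\gamma(u_1)<\zeta^2$.

*The fold for finite $\beta$.* For large $\beta$, the equation $q=M_2(m,q)$ has a unique solution $q(m,\bar\theta)$, by contraction. The function $\Psi(m,\bar\theta)=M_1(m,q(m,\bar\theta))$ converges in $C^1$ to $2\Phi(u)-1$, and is strictly increasing in $\bar\theta$.

Hence $\min_{-1\le m\le0}(\Psi-m)$ vanishes at some $\bar\theta_c\to\bar\theta_0$, with a minimizer $m_c\to m_0$. This minimizer is interior, so $\Psi=m$ and $\partial_m\Psi=1$ there. Let $\pi_0$ be this parameter and $p_0=(m_c,q(m_c,\bar\theta_c))$.

The vector $(1,\partial_mq)$ is an eigenvector of $M'(p_0)$ with eigenvalue $1$. The other eigenvalue equals the determinant, which is $O(1/\beta)$. Declaring the two eigenvectors orthonormal gives the required inner product. By (10), $\chi(p_0)\to2$. So Theorem 2 applies.

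*Beyond the fold.* Take $\bar\theta$ slightly above $\bar\theta_c$. There is no fixed point with $m\le0$. Since $u_1$ is a simple zero, there is exactly one with $m>0$. It is close to $(m_1,1)$. By (10), it satisfies the stated inequalities, and $M$ is a contraction near it.

We claim that every orbit converges. Throughout the rectangle, $\partial_mM_1\ge c_0>0$, with $c_0$ independent of large $\beta$. The other entries of $M'$ have modulus at most some $\delta\le\min\{c_0/3,1/4\}$. Consider the successive increments $(\Delta m,\Delta q)$ of an orbit.

- If $|\Delta q|\le|\Delta m|$ at some step, the same holds at every later step, and $\Delta m$ keeps its sign. Then $m$ is eventually monotone, and both increments are summable.
- Otherwise $|\Delta q|$ is at least halved at every step, and again both increments are summable.

Every orbit thus converges to the unique fixed point. Local contraction and compactness make the convergence uniform. They also make it persist under small changes of all four parameters, as do the strict inequalities. ∎

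Fix $\zeta=e^{-3\Lambda}/25$. Take the open set of Lemma 3 inside the neighborhood that Theorem 2 provides for $U=\{m<-1/2\}$. Since $H(D,\epsilon)$ is nondecreasing in $D$, this proves the lower bound in (b). Since $\phi'^2\le\phi'=1-\phi^2$, we also have $\chi(p_*)\le\zeta^2\le e^{-2\Lambda}$.

Hoeffding's inequality and the uniform convergence of the iterates give the following *tracking property*. For every $\delta>0$ there is $n_0$ such that, for every fixed $n\ge n_0$ and every input $x$, w.o.p.,
$$|p(F_t(x))-p_*|\le\delta\qquad(n_0\le t\le n).\tag{11}$$

### B. Contraction Near a Fixed Input

**Lemma 4.** *There are $n$ and $r_0>0$ such that, for each input $x$, w.o.p.,*
$$\|J_n(y)\|\le e^{-2\Lambda n}\quad\text{for all }|y-x|\le r_0\sqrt d .$$

*Proof.* Let $x_t=F_t(x)$, with preactivation $h_t$. Put $A=1-q_*$ and $Q_t=\mathrm{diag}(\mathrm{sech}\,h_t)$. The Jacobian of layer $t$ is $Q_t^2W_t$, and $\|Q_t\|_F^2=d(1-q(x_t))$. Choose $n_0\ge1$ so that (11) gives $\|Q_t\|_F^2\le2Ad$ and $q(x_t)\ge1/2$.

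Let $\mathcal Q_t$ be the set of diagonal matrices $0\le Q\le I$ with $\|Q-Q_t\|_F\le A\sqrt d$. For $n_0\le t\le n$, its members satisfy $\|Q\|_F\le3\sqrt{Ad}$. By Cauchy–Schwarz, a standard Gaussian vector $\xi$ satisfies
$$\mathbb E_\xi\sup_{Q\in\mathcal Q_t}|Q\xi|\le\sqrt{2Ad}+(A^2d)^{1/4}(3d)^{1/4}\le3\sqrt{Ad}.\tag{12}$$

Fix $n_0\le t<n$. Put $e=x_t/|x_t|$ and $P=I-ee^T$. With a $d\times d$ standard Gaussian matrix $G$,
$$W_{t+1}=\frac\mu d\mathbf 1\mathbf 1^T+\frac g{\sqrt d}Gee^T+\frac g{\sqrt d}GP .$$
We bound the three contributions to $\|Q'W_{t+1}Q\|$, uniformly over $Q\in\mathcal Q_t$ and $Q'\in\mathcal Q_{t+1}$.

- The first is at most $9\mu A\le9\zeta$.
- For the second, $|Ge|\le2\sqrt d$ w.o.p., and the entries of $e$ have modulus at most $\sqrt{2/d}$. It is thus at most $6g\sqrt{2A}\le9\zeta$.
- For the third, condition on the past, $Ge$ and $b_{t+1}$. This fixes both sets of matrices and leaves the law of $GP$ unchanged. By (12), the Chevet–Gordon inequality and concentration, the contribution is at most $7g\sqrt A\le7\zeta$ w.o.p.

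The total is at most $25\zeta=e^{-3\Lambda}$.

W.o.p. all $n$ weight matrices have norm at most $B$. Take $r_0=AB^{-n}$. Since sech is 1-Lipschitz, the matrix $Q_t$ computed along the orbit of any $y$ in the ball belongs to $\mathcal Q_t$. Grouping the factors of the Jacobian gives
$$\|J_n(y)\|\le B^{n_0}e^{-3\Lambda(n-n_0)}.$$
This is at most $e^{-2\Lambda n}$ when $n$ is large. ∎

To pass to all depths, divide the layers into blocks of length $n$. Call a block *good* if its weight matrices have norm at most $B$ and the conclusion of Lemma 4 holds around the current point of the orbit of $x$. Put $Y_j=0$ for a good block, and otherwise put
$$Y_j=2\Lambda n+\sum_{t\in\text{block }j}\log^+\|W_t\| .$$
In both cases the block has Lipschitz constant at most $e^{-2\Lambda n+Y_j}$ on the ball of radius $r_0\sqrt d$ around that point.

By Lemma 4, (2) and Cauchy–Schwarz, $\mathbb E[e^{c'dY_j}\mid\text{past}]\le2$ for a small $c'>0$. Markov's inequality and summation over $l$ show that, w.o.p.,
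$$\sum_{j\le l}Y_j\le\Lambda nl\qquad\text{for all }l\ge1 .$$
On this event, induction shows that the first $l$ blocks contract the initial ball by $e^{-\Lambda nl}$. In particular, its image stays inside the ball used for the next block. An incomplete block costs a further factor of at most $B^ne^{Y_{l+1}}$. So for $nl\le D<n(l+1)$,
$$\log\|J_D(y)\|\le-2\Lambda nl+\Lambda n(l+1)+n\log B\le-\Lambda D+C .$$
This proves (a).

### C. Collapse of the Whole Cube

Suppose that a layer has $\|W\|\le B$ and all biases at least a constant $K$. For any $x$ in the cube, at most $4B^2d/K^2$ coordinates of $Wx$ lie below $-K/2$. Hence
$$|Tx-\mathbf 1|^2/d\le16B^2/K^2+4e^{-2K}.$$
Fix $K$ so that the right side is at most $r_0^2$.

Since $\beta>0$, such a layer has probability at least $e^{-C_0d}$. The first one therefore occurs at a stopping time $t_0\le e^{2C_0d}$ w.o.p. Apply (a) to the later layers, with input $\mathbf 1$. Also, by (2) and Markov's inequality, w.o.p. $\prod_{s\le t}\max\{1,\|W_s\|\}\le C^t$ for all $t$. Together these give, w.o.p., for every input and every $D$,
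$$\|J_D(x)\|\le C^{1+\min\{D,t_0\}}\,e^{-\Lambda\max\{D-t_0,\,0\}}.\tag{13}$$

If $F_0,\dots,F_D$ are all $L$-Lipschitz on the cube, a grid shows that $H(D,\epsilon)\le d\log(1+2L/\epsilon)$. Thus (13) gives the upper bound in (b). It also shows that $H(D,\epsilon)$ is bounded in $D$ for every $\epsilon$, and that all Lyapunov exponents are at most $-\Lambda$. This proves (c). ∎

## Appendix D: Proof of Theorem 3

Part (a) is the conclusion of Theorem 2 for $U=\{m<-1/2\}$.

For (b), we first show that two fixed inputs $x,z$ merge. Let $(h,h')$ be a Gaussian pair with equal marginals and correlation $\varrho$. The Hermite expansion and the inequality $1-\varrho^j\le j(1-\varrho)$ give
$$\mathbb E(\phi(h)-\phi(h'))^2\le\mathbb E\phi'(h)^2\ \mathbb E(h-h')^2.$$
By (11), from layer $n_0$ on the two preactivations have means and variances within $O(\delta)$ of those at $p_*$. With Hoeffding's inequality, $\Delta_t=|F_t(x)-F_t(z)|^2/d$ therefore satisfies, w.o.p.,
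$$\Delta_{t+1}\le\chi(p_*)\Delta_t+O(\delta).$$
Choosing $\delta$ small, we obtain $n_1$ such that $|F_{n_1}(x)-F_{n_1}(z)|\le r_0\sqrt d$ w.o.p., uniformly in $x$ and $z$.

Fix the reference orbit $z_t=F_t(0)$. Call an input *captured* if its orbit comes within $r_0\sqrt d$ of $z_t$ at some time $t\le D/2$. By the Markov property, a fixed input escapes capture with probability at most $e^{-cd\lfloor D/(2n_1)\rfloor}$. Integrate over the cube, apply Markov's inequality, and sum over $D$. W.o.p., for all $D\ge C$, the inputs that are not captured occupy a fraction at most $e^{-cdD}$ of the cube.

Next apply Theorem 1(a) and (11) from each starting time $t\le e^{cd}$ of the reference orbit. For small $c$, a union bound makes all these statements hold together w.o.p. Every captured input then satisfies
$$|F_D(x)-z_D|\le Cr_0e^{-\Lambda D/2}\sqrt d ,$$
and $m(z_D)\ge(m_*+1/2)/2$. Since $m_*>1/2$, every captured input lies in $K_D^+$ once $D\ge C$. This proves (b).

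For (c), take $x\in K_D^-$ and $u=2e^{-cD}\le1$. The set $(1-u)x+u[-1,1]^d$ lies in the cube, contains $x$, and has diameter $2u\sqrt d$. Its volume fraction is $u^d>e^{-cdD}$, so it meets $K_D^+$. The values of $w^TF_D$ on $K_D^-$ and $K_D^+$ differ by at least $\sqrt d$, which gives the Lipschitz bound. ∎
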